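\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\Real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Ball{\mathbb{U}}
\def\Ocal{\mathcal{O}}
\def\Bcal{\mathcal{B}}
\def\Ccal{\mathcal{C}}
\def\Ecal{\mathcal{E}}
\def\Kcal{\mathcal{K}}
\def\Rcal{\mathcal{R}}
\def\Xcal{\mathcal{X}}
\def\Reg{\mathrm{Regret}}
\def\Viol{\mathrm{Viol}}
\def\vol{\mathrm{vol}}
\def\Diag{\mathrm{Diag}}
\def\defin{\triangleq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Online Convex Optimization with Long-term Constraints:\\
the Gaussian Width of the Enclosing Set Determines the Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online convex optimization with long-term constraints, the learner plays in a known set $\Bcal\subset\Real^d$ that encloses the feasible set, and sees one value and one subgradient of the constraint per round. For every compact convex $\Bcal$ and every horizon $T\ge d$, we determine the smallest constraint violation compatible with optimal regret. Up to factors polylogarithmic in $d$, it is the Gaussian width $w(\Bcal)$. Our algorithm has dimension-free $\Ocal(\sqrt T)$ regret and total violation $\Ocal(w(\Bcal)\log^{3/2}(2d))$, a bound that does not grow with $T$. It needs neither Slater's condition, nor a feasible point, nor the horizon. Conversely, every randomized learner can be forced to violate the constraint by $\Omega(w(\Bcal)/\log^2(2d))$. Previous violation bounds for convex losses at this level of generality grow polynomially in $T$. The result answers the question of Jenatton, Huang and Archambeau (2015) on the choice and the effect of the enclosing set.
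\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks a point $x_t$ in each round and then pays a convex loss $f_t(x_t)$ chosen by an adversary. Its performance is measured against a fixed point $x^\star$ of a convex feasible set $\Xcal$ by
\begin{equation}\label{eq:regret}
\Reg_T(x^\star)\defin\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(x^\star).
\end{equation}
Projected gradient descent attains the optimal order $\Ocal(\sqrt T)$ \cite{Zinkevich}, provided that one can project onto $\Xcal$.

When $\Xcal$ is described by a complicated inequality $g\le0$, Mahdavi, Jin and Yang \cite{Mahdavi} proposed to play in a simple set $\Bcal\supseteq\Xcal$, to evaluate $g$ and a subgradient only at the point played, and to control the violation accumulated over time. They obtained regret $\Ocal(T^{1/2})$ with violation $\Ocal(T^{3/4})$. Jenatton, Huang and Archambeau \cite{Jenatton} removed the need to know $T$, and obtained regret $\Ocal(T^{\max\{\beta,1-\beta\}})$ with violation $\Ocal(T^{1-\beta/2})$ for any $\beta\in(0,1)$. Both papers take $\Bcal$ to be a Euclidean ball. The second closes by asking for a principled way to choose $\Bcal$, and for the effect of this choice on the guarantees.

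Later work has concentrated on the dependence on $T$. Yuan and Lamperski \cite{Yuan} controlled the positive parts of the violations. Sinha and Vaze \cite{Sinha} reached violation $\Ocal(\sqrt T\log T)$ with optimal regret, even for time-varying constraints. Methods that use the revealed feasible sets give violation $\Ocal(\sqrt T)$ in general \cite{SarkarSinha} and $\Ocal(T^{1/3})$ in the plane \cite{Bala1}, although projected gradient descent cannot do better than $T^{(d-1)/(2d)}$ there \cite{Bala2}. Nested convex-body chasing is applied to that setting, for convex and strongly convex losses, in \cite{SarkarChak}. Bounded violation is known under Slater-type conditions \cite{YuNeely,Hutchinson}, or when each round may solve a problem that involves the whole function $g$ \cite{Guo}. To our knowledge, no bounded-violation guarantee was available in the original model, and the dependence of the optimal violation on $\Bcal$ was unknown.

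Our methods draw on several other lines of work. The movement of the Steiner point of nested convex sets is controlled by their mean width \cite{Bubeck}, and \cite{Sellke} extends the Steiner point to functions. In offline optimization, small domains were recently shown to allow faster rates \cite{Bullins}; see \cite{Martinez,Loginov} for approaches based on the movement of centers. Cai et al.\ \cite{Cai} bound the total suboptimality of an offline method by $\Ocal(d)$, independently of $T$ and from subgradient directions alone. These offline results involve no adversarial losses. We also use perturbed leaders \cite{Kalai,Abernethy}, exponential growth of the weight on the constraint as in \cite{Sinha}, the method of inscribed ellipsoids \cite{Tarasov}, and searches along a segment from an acceptable point, as in gauge projections \cite{Mhammedi}.

\textbf{Contributions:} We show that, for every enclosing set, the optimal violation is its Gaussian width up to factors polylogarithmic in the dimension, and that no regret has to be traded for it. The proof has three parts. a) We introduce a primal-dual method whose dual variable is the amplitude of a Gaussian perturbation. It has optimal regret and violation $\Ocal(w(\Bcal)\log^{3/2}T)$, also for strongly convex losses and time-varying constraints. b) For a fixed constraint, we give a second method that takes over after polynomially many rounds and has summable violations. This replaces $\log T$ by $\log d$. c) We prove a nearly matching lower bound for each individual $\Bcal$. For learners whose regret guarantee holds at all times, it persists even when a feasible point is announced. Our results concern what can be achieved with one constraint evaluation per round: the iterations solve convex programs and cost much more than a gradient step.

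\section{Long-term Constraints over a General Enclosing Set}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\Ball$ for its unit ball, and $[s]_+\defin\max\{0,s\}$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants that may change from line to line.

The enclosing set $\Bcal\subset\Real^d$ is compact and convex, with diameter $R>0$. After a translation, $0\in\Bcal$. Its \emph{Gaussian width} is
\[
w=w(\Bcal)\defin\E\max_{x\in\Bcal}\ip{\gamma}{x},\qquad \gamma\sim\mathcal N(0,I_d).
\]
Comparison with a diameter of $\Bcal$ and with $R\Ball$ gives
\begin{equation}\label{eq:wR}
R/\sqrt{2\pi}\le w\le R\sqrt d .
\end{equation}

The losses $f_t$ and the constraint $g$ are convex functions on $\Real^d$ whose subgradients at points of $\Bcal$ have norm at most $G$. Several constraints are handled by setting $g=\max_j g_j$. We assume only that $\Xcal\defin\{x\in\Bcal:g(x)\le0\}$ is nonempty. It may be a single point. The losses are $\sigma$-strongly convex on $\Bcal$ for a known $\sigma\ge0$, where $\sigma=0$ is the convex case. Comparing subgradients at the ends of a diameter shows that $\sigma R\le2G$.

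\subsection{Problem Statement}

The learner knows $\Bcal$ and $G$. In round $t$ it plays $x_t\in\Bcal$ and then receives
\[
\ell_t\in\partial f_t(x_t),\qquad g(x_t),\qquad a_t\in\partial g(x_t).
\]
This is the feedback used by the gradient algorithms of \cite{Mahdavi,Jenatton}, and the learner has no other access to $g$. Random linear losses along a diameter show that regret $cRG\sqrt T$ is unavoidable, already when $g=0$. Among learners with regret $\Ocal(RG\sqrt T)$ against all $x^\star\in\Xcal$, we look for the smallest worst-case value of
\[
\Viol_T\defin\sum_{t=1}^T[g(x_t)]_+ .
\]
This quantity dominates the signed sum $\sum_tg(x_t)$ studied in \cite{Jenatton}. Our lower bounds use a single nonnegative $g$, for which the two coincide. Replacing such a $g$ by $\max\{g,G\,\mathrm{dist}(\cdot,\Bcal)\}$ changes nothing on $\Bcal$ and gives $\{x\in\Real^d:g(x)\le0\}\subseteq\Bcal$, as is assumed there.

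\section{Adaptive Online Algorithms based on Gaussian Perturbations}

The learner runs two algorithms in succession. The first keeps an outer approximation $\Kcal_t$ of $\Xcal$ and plays the mean of a perturbed, regularized leader over it. Each violation increases the amplitude $\lambda_t$ of the perturbation.

\medskip\noindent\textbf{Algorithm 1.} The parameters are $\lambda_1>0$ and matrices $0\prec A_1\preceq A_2\preceq\cdots$, given in Table~\ref{tab:params}. Set $\Kcal_1=\Bcal$, $L_t\defin1+\sqrt{2\log(t+1)}$, and
\[
F_t(x)\defin\tfrac12x^\top A_tx+\sum_{s<t}\Big[\ip{\ell_s}{x-x_s}+\tfrac\sigma2\|x-x_s\|^2\Big],
\qquad
y_t(\gamma)\defin\argmin_{x\in\Kcal_t}\big\{F_t(x)-\lambda_t\ip\gamma x\big\}.
\]
For $t=1,2,\dots$:
\begin{itemize}
\item Play any $x_t\in\Bcal$ with $\|x_t-\E_\gamma y_t(\gamma)\|\le R/t$.
\item Set $\Kcal_{t+1}=\Kcal_t\cap\{x:g(x_t)+\ip{a_t}{x-x_t}\le0\}$.
\item Set $\displaystyle\lambda_{t+1}=\lambda_t\Big(1+\frac{[g(x_t)/G-2R/t]_+}{4wL_t}\Big)$.
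\end{itemize}
Playing the exact mean gives a deterministic learner. Alternatively, $x_t$ can be the average of $\Ocal(t^2\log(2t/p))$ independent copies of $y_t(\gamma)$. By the bounded differences inequality, the accuracy requirement then holds in all rounds with probability at least $1-p$. Each copy minimizes a convex quadratic over $\Bcal$ intersected with at most $t$ halfspaces.

The second algorithm proceeds in epochs. For a compact convex $\Kcal\subseteq2R\Ball$, define the barrier
\[
V_\Kcal(x)\defin\inf\Big\{\log\frac{\vol(2R\Ball)}{\vol(\Ecal)}:\ \Ecal\subseteq\Kcal\text{ is an ellipsoid centered at }x\Big\}\in[0,\infty].
\]
The set $\{(x,A):A\succeq0,\ x+A\Ball\subseteq\Kcal\}$ is compact and convex, and $-\log\det A$ is convex. Hence $V_\Kcal$ is convex and lower semicontinuous, and the infimum is attained when it is finite.

\medskip\noindent\textbf{Algorithm 2} (one epoch of $n$ rounds). The input is an \emph{anchor} $z\in\Bcal$ with $g(z)\le RG/\sqrt n$. Set
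\[
H=d\log(2n^2),\qquad \delta=\frac1{1000d^2},\qquad \Kcal=2R\Ball,\qquad \mu=\frac{RG}H,\qquad F(x)=\frac{G\sqrt n}{2R}\|x\|^2 .
\]
In each round $t$, compute the \emph{target} $y=\argmin_\Bcal(F+\mu V_\Kcal)$. Play the point $x_t$ of the segment $[z,y]$ at distance $\min\{\|y-z\|,Rn^{-1/4}\}$ from $z$. Then:
\begin{itemize}
\item \emph{Learning round.} If $x_t=y$ and $g(x_t)\le RG/n^2$, set $z\gets x_t$ and $F\gets F+\ip{\ell_t}{\cdot-x_t}$.
\item \emph{Transit round.} If $x_t\ne y$ and $g(x_t)\le RG/\sqrt n$, set $z\gets x_t$.
\item \emph{Cutting round.} Otherwise, set $\Kcal\gets\Kcal\cap\{x:\ip{a_t}{x-x_t}\le0\}$ and $\mu\gets\mu\,(1+\delta/(2H))$.
\end{itemize}
The output is the point played in the last learning round.

\medskip\noindent\textbf{The combined learner.} Let $T_0\defin C_0d^{25}$ for a sufficiently large universal integer $C_0$. Run Algorithm~1 with $\sigma=0$ and exact means for $T_0$ rounds. Then run epochs of Algorithm~2 of lengths $T_0,2T_0,4T_0,\dots$. The first anchor is the point of smallest constraint value among $x_1,\dots,x_{T_0}$. Each later anchor is the output of the previous epoch.

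\subsection{Main Results}

Our main upper bound holds at all times and for any sequence of losses.

\begin{theorem}\label{thm:main}
For every enclosing set $\Bcal$, every $T\ge1$ and every $x^\star\in\Xcal$, the combined learner satisfies
\[
\Reg_T(x^\star)\le23\,RG\sqrt T
\qquad\text{and}\qquad
\Viol_T\le C\,G\,w(\Bcal)\log^{3/2}(2d).
\]
\end{theorem}

There is no enclosing set on which the violation bound can be improved by more than logarithmic factors.

\begin{theorem}\label{thm:lower}
Fix any enclosing set $\Bcal$ and any learner, possibly randomized.
\begin{enumerate}
\item[(a)] There is a constraint $g\ge0$ such that, with zero losses and for all $T\ge d$,
\[
\E\,\Viol_T\ge c\,G\,w(\Bcal)/\log^2(2d).
\]
\item[(b)] Let $\kappa\ge1$. Suppose that $\E\,\Reg_t(x^\star)\le\kappa RG\sqrt t$ for all $t$ and all $x^\star\in\Xcal$, on every instance with $0\in\Xcal$. Then there is an instance with $0\in\Xcal$ and $g\ge0$ such that, for all $T\ge\max\{d,\lceil256\kappa^2\rceil\}$,
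\[
\E\,\Viol_T\ge c_\kappa\,G\,w(\Bcal)/\log^2(2d),
\]
where $c_\kappa>0$ depends only on $\kappa$.
\end{enumerate}
\end{theorem}

Part (b) shows that the lower bound is more than the cost of locating one feasible point. Finally, Algorithm~1 on its own covers more settings, at the price of a logarithmic dependence on $T$.

\begin{theorem}\label{thm:first}
With the parameters of Table~\ref{tab:params}, Algorithm~1 satisfies the regret bound listed there and
\[
\Viol_T\le17\,G\,w(\Bcal)\log^{3/2}(6T)
\]
for every $T\ge1$. This remains true if $g$ is replaced in round $t$ by an adversarially chosen $g_t$, provided that $\Xcal=\{x\in\Bcal:g_t(x)\le0\text{ for all }t\le T\}$ is nonempty.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
 & Convex ($\sigma=0$) & Strongly convex ($\sigma>0$)\\\hline\hline
$A_t$ & $\frac{2G\sqrt t}{R}\,I$ & $\sigma I$\\
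$\lambda_1$ & $\frac{RG}{w}$ & $\frac{2G^2}{\sigma w}$\\\hline
Bound on $\Reg_T$ & $5RG\sqrt T$ & $\frac{3G^2}{\sigma}(3+\log T)$
\end{tabular}
\caption{Parameters and regret bounds of Algorithm 1.}
\label{tab:params}
\end{table}

\subsection{Analysis and Proofs}

\paragraph{The first algorithm.}
We start by showing that a cut at distance $v$ from the mean of the perturbed leader raises the expected optimal value by an amount nearly linear in $v$. This is a version for functions of the mean-width argument of \cite{Bubeck}; a Gaussian form for sets appears in \cite{Loginov}.

\begin{lemma}\label{lem:gauss}
Let $\Kcal'\subseteq\Kcal\subseteq\Bcal$ be nonempty, compact and convex. Let $F$ be continuous and strictly convex, and let $\lambda>0$. Denote by $m(\gamma)$ and $y(\gamma)$ the minimum and the minimizer of $F-\lambda\ip\gamma\cdot$ over $\Kcal$, and by $m'(\gamma)$ and $y'(\gamma)$ those over $\Kcal'$. Suppose that a unit vector $u$ and a number $v$ satisfy $\ip u{x-\E y(\gamma)}\le-v$ for all $x\in\Kcal'$. Then, for every $\tau\ge1$,
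\[
\E\big[m'(\gamma)-m(\gamma)\big]\ge\frac{\lambda}{\tau+1}\big[v-Re^{-\tau^2/2}\big]_+ .
\]
\end{lemma}

\begin{proof}
Let $D=(m'-m)/\lambda\ge0$. By Danskin's theorem, $\nabla D=y-y'$, so $D$ is $R$-Lipschitz. With $\xi=\ip u\gamma$, Gaussian integration by parts gives
\[
\E[\xi D]=\E\ip u{y-y'}\ge v .
\]
The function $\psi(s)=\E[D\mid\xi=s]$ is nonnegative and $R$-Lipschitz. For $s\ge1$ it therefore satisfies $\psi(s)\le\E D+R\,\E|s-\xi|\le\E D+2Rs$. Since $\xi\le\tau+[\xi-\tau]_+$,
\[
v\le\tau\,\E D+\E\big[[\xi-\tau]_+(\E D+2R\xi)\big]\le(\tau+1)\,\E D+2R\,\Prob(\xi>\tau).
\]
Here we used $\E[\xi-\tau]_+\le1$ and $\E\big[\xi[\xi-\tau]_+\big]=\Prob(\xi>\tau)$. The bound $\Prob(\xi>\tau)\le\frac12e^{-\tau^2/2}$ finishes the proof.
\end{proof}

Raising the amplitude by $\Delta\lambda$ lowers the expected optimal value by at most $w\Delta\lambda$. The dual update is chosen so that each cut more than pays for this loss. The result is one inequality that controls both the regret and the dual variable.

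\begin{lemma}[Joint bound on the regret and the dual variable]\label{lem:key}
Let $M_t\defin A_t+\sigma(t-1)I$. For every $x^\star\in\Xcal$, Algorithm~1 satisfies
\[
\Reg_T(x^\star)+w\lambda_{T+1}\le\Rcal_T\defin2w\lambda_1+\tfrac12x^{\star\top}A_Tx^\star+\sum_{t=1}^T\ell_t^\top M_t^{-1}\ell_t+RG(1+\log T).
\]
\end{lemma}

\begin{proof}
Fix the history of play. All expectations below are over $\gamma$ alone. By convexity of the constraint, $\Xcal\subseteq\Kcal_t$ for all $t$. The matrix $A_{T+1}$ does not affect the statement, so we take it equal to $A_T$.

Let $m_t(\gamma)$ be the minimum of $F_t-\lambda_t\ip\gamma\cdot$ over $\Kcal_t$, and let $m_t(\gamma)+\Delta_t(\gamma)$ be its minimum over $\Kcal_{t+1}$. We claim that
\begin{equation}\label{eq:gain}
\E\Delta_t\ge\frac{\lambda_t}{L_t}\big[g(x_t)/G-2R/t\big]_+=4w(\lambda_{t+1}-\lambda_t).
\end{equation}
This is clear if $g(x_t)\le0$. Otherwise $a_t\ne0$, because $\Xcal$ is nonempty. With $u=a_t/\|a_t\|$, every $x\in\Kcal_{t+1}$ satisfies $\ip u{x-\E y_t}\le-g(x_t)/G+R/t$. Lemma~\ref{lem:gauss} with $\tau=L_t-1$ then gives \eqref{eq:gain}.

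For $x\in\Kcal_{t+1}$, the excess $F_t(x)-\lambda_t\ip\gamma x-m_t$ is at least $\Delta_t$. It is also at least $\frac12(x-y_t)^\top M_t(x-y_t)$, since $F_t$ has Hessian $M_t$ and $y_t$ is the minimizer over $\Kcal_t$. We average these two bounds and use $F_{t+1}(x)\ge F_t(x)+\ip{\ell_t}{x-x_t}$ to obtain
\begin{align*}
F_{t+1}(x)-\lambda_{t+1}\ip\gamma x
\ge{}& m_t+\tfrac12\Delta_t+\Big[\tfrac14(x-y_t)^\top M_t(x-y_t)+\ip{\ell_t}{x-y_t}\Big]\\
&+\ip{\ell_t}{y_t-x_t}-(\lambda_{t+1}-\lambda_t)\max_{x'\in\Bcal}\ip\gamma{x'} .
\end{align*}
The bracket is at least $-\ell_t^\top M_t^{-1}\ell_t$. Minimizing over $x$, taking expectations and applying \eqref{eq:gain}, we get
\[
\E m_{t+1}\ge\E m_t+w(\lambda_{t+1}-\lambda_t)-\ell_t^\top M_t^{-1}\ell_t-RG/t .
\]
Now sum over $t\le T$. At the start, $\E m_1\ge-w\lambda_1$. At the end, $\sigma$-strong convexity of the losses gives
\[
\E m_{T+1}\le F_{T+1}(x^\star)\le\tfrac12x^{\star\top}A_Tx^\star-\Reg_T(x^\star).\qedhere
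\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
In the convex case,
\[
\Rcal_T\le2RG\sqrt T+RG(3+\log T)\le5RG\sqrt T .
\]
In the strongly convex case, $M_t=\sigma tI$ and $R\le2G/\sigma$, so $\Rcal_T\le(G^2/\sigma)(9+3\log T)$. Lemma~\ref{lem:key} thus gives the regret bounds.

Since $\Reg_T\ge-RGT$, the same lemma gives $\lambda_{T+1}/\lambda_1\le(\Rcal_T+RGT)/(w\lambda_1)\le6T$ in both cases. Let $r_t=\lambda_{t+1}/\lambda_t-1$. From $g(x_t)\le RG$ and \eqref{eq:wR} we have $0\le r_t\le1$, and hence $r_t\le\log_2(1+r_t)$. Therefore $\sum_{t\le T}r_t\le\log_2(6T)$, and
\[
\Viol_T/G\le2R(1+\log T)+4wL_T\log_2(6T)\le17\,w\log^{3/2}(6T).
\]
No step required the constraint to be the same in different rounds.
\end{proof}

\paragraph{The second algorithm.}
Algorithm~2 never moves far from a nearly feasible point, so each of its violations is small. We need to show that it is rarely interrupted by a cut. The next lemma adapts the volume reduction of the inscribed ellipsoid method \cite{Tarasov} to the presence of an objective.

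\begin{lemma}\label{lem:ellipsoid}
Let $F$ be convex and continuous, let $\mu>0$, and let $y$ minimize $F+\mu V_\Kcal$ over $\Bcal$. Let $\Kcal'$ be the intersection of $\Kcal$ with a closed halfspace whose interior does not contain $y$, and suppose that $V_{\Kcal'}$ is finite somewhere on $\Bcal$. Then, with $\delta=1/(1000d^2)$,
\[
\min_\Bcal(F+\mu V_{\Kcal'})\ge\min_\Bcal(F+\mu V_\Kcal)+\mu\delta .
\]
\end{lemma}

\begin{proof}
Let $y'$ be a minimizer for $\Kcal'$, and let $\Ecal,\Ecal'$ be optimal ellipsoids at $y,y'$. Both lie in $\Kcal$. Convexity and volume ratios are invariant under linear changes of coordinates, so we may assume that
\[
\Ecal=y+\Ball,\qquad \Ecal'=y'+\Diag(e^{r_1},\dots,e^{r_d})\Ball .
\]
Write the difference of the two minima as $\mu\Gamma$. Then $F(y')=F(y)+\mu(\Gamma+\sum_ir_i)$. The midpoint $\bar y=(y+y')/2$ lies in $\Bcal$. By convexity of $F$ and optimality of $(y,\Ecal)$, every ellipsoid $\Ecal''\subseteq\Kcal$ centered at $\bar y$ satisfies
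\begin{equation}\label{eq:mid}
\log\frac{\vol(\Ecal'')}{\vol(\Ball)}\le\frac{F(\bar y)-F(y)}\mu\le\frac12\Big(\Gamma+\sum_ir_i\Big).
\end{equation}
Let $r=\max_i|r_i|$.

Suppose first that $r\ge1/(15d)$. Take $\Ecal''=\bar y+\Diag\big((1+e^{r_i})/2\big)\Ball$, which is contained in $(\Ecal+\Ecal')/2\subseteq\Kcal$. Then \eqref{eq:mid} gives
\[
\Gamma\ge2\sum_i\log\cosh(r_i/2)\ge2\log\cosh\frac1{30d}\ge\delta .
\]

Suppose now that $r<1/(15d)$. The set $\Kcal$ contains the balls of radius $e^{-r}$ around $y$ and $y'$. The second ball lies in the halfspace, so $h=(y'-y)/2$ has norm at least $e^{-r}/2$. The convex hull of the two balls contains $\Ecal''=\bar y+(e^{-2r}I+hh^\top)^{1/2}\Ball$, as one sees by comparing support functions. For this ellipsoid the left side of \eqref{eq:mid} is at least $-dr+\frac12\log\frac54$. Hence $\Gamma\ge\log\frac54-3dr>0.02\ge\delta$.
\end{proof}

\begin{lemma}[Bounds for one epoch]\label{lem:epoch}
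Let $n\ge T_0$. Over any initial part of an epoch of length $n$, Algorithm~2 has regret at most $5RG\sqrt n$ against every $x^\star\in\Xcal$, and violation at most $4RG\,n^{-1/8}$. A complete epoch contains a learning round, and its output is a valid anchor for an epoch of length $2n$.
\end{lemma}

\begin{proof}
The update rules preserve the inequality $g(z)\le RG/\sqrt n$.

\emph{Properties of the cuts.} In a cutting round, $g(x_t)>RG/n^2$, so $\ip{a_t}{x^\star-x_t}<-RG/n^2$. Thus $a_t\neq0$ and the cut retains the ball $x^\star+(R/n^2)\Ball$. It follows that $V_\Kcal(x^\star)\le H$ throughout the epoch.

The target is not in the interior of the retained halfspace. This is clear if $x_t=y$. If $x_t\ne y$, then $g(x_t)>RG/\sqrt n\ge g(z)$, so $\ip{a_t}{x_t-z}\ge g(x_t)-g(z)>0$. Since $y-x_t$ is a positive multiple of $x_t-z$, we get $\ip{a_t}{y-x_t}>0$.

\emph{Number of cuts.} Let $\Psi=\min_\Bcal(F+\mu V_\Kcal)$, which is nonnegative at the start. The minimized function is $\alpha$-strongly convex with $\alpha=G\sqrt n/R$. A learning round therefore lowers $\Psi$ by at most $G^2/(2\alpha)$ and moves the target by at most $G/\alpha=R/\sqrt n$. A transit round changes neither $\Psi$ nor the target. By Lemma~\ref{lem:ellipsoid} and $V_\Kcal\ge0$, a cutting round raises $\Psi$ by at least $\mu\delta$, which is $2H$ times the increase of $\mu$.

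Let $S$ be the sum of $\ip{\ell_t}{x_t-x^\star}$ over the learning rounds so far. At any time,
\[
2(H\mu-RG)-\frac{nG^2}{2\alpha}\le\Psi\le\frac{\alpha R^2}2-S+H\mu ,
\]
which rearranges to
\begin{equation}\label{eq:epoch}
S+H\mu\le RG(\sqrt n+2).
\end{equation}
Since $S\ge-RGn$, the weight $\mu$ grows by a factor of at most $4n$. The number $N$ of cutting rounds thus satisfies
\[
N\le\frac{2H}\delta\log_2(4n)=2000\,d^3\log(2n^2)\log_2(4n).
\]
For $n\ge T_0$ we have $d^3\le n^{3/25}$, and $3/25<1/8$. Hence $N+1\le n^{1/8}$ when $C_0$ is large enough.

\emph{Number of transit rounds.} After a learning round, the new target is within $R/\sqrt n\le Rn^{-1/4}$ of the anchor, so the next round is not a transit round. A run of transit rounds can therefore begin only at the start of the epoch or after a cut. Each round of the run reduces $\|y-z\|\le R$ by $Rn^{-1/4}$. So there are at most $(N+1)n^{1/4}\le n^{3/8}$ transit rounds.

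\emph{Conclusion.} At most $2n^{3/8}<n$ rounds are not learning rounds, and each contributes at most $RG$ to the regret. With \eqref{eq:epoch}, the regret is at most $RG(\sqrt n+2+2n^{3/8})\le5RG\sqrt n$. In a cutting round, $g(x_t)\le g(z)+RGn^{-1/4}$. Summing over the three types of rounds, the violation is at most
\[
RG\Big(n\cdot n^{-2}+n^{3/8}\,n^{-1/2}+n^{1/8}\big(n^{-1/2}+n^{-1/4}\big)\Big)\le4RG\,n^{-1/8}.
\]
Finally, the output has constraint value at most $RG/n^2\le RG/\sqrt{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\log(6T_0)\le C\log(2d)$, Theorem~\ref{thm:first} covers $T\le T_0$. Together with \eqref{eq:wR}, it also shows that
\[
\min_{t\le T_0}g(x_t)\le17RG\sqrt d\,\log^{3/2}(6T_0)/T_0\le RG/\sqrt{T_0}
\]
when $C_0$ is large enough. So the first anchor is valid, and by Lemma~\ref{lem:epoch} all later anchors are valid too.

Epoch $j\ge0$ has length $n_j=2^jT_0$ and starts after round $n_j$. Therefore, for $T>T_0$,
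\[
\Reg_T(x^\star)\le5RG\Big(\sqrt{T_0}+\sum_{j:\,n_j<T}\sqrt{n_j}\Big)\le23RG\sqrt T
\]
and
\[
\Viol_T\le17Gw\log^{3/2}(6T_0)+4RG\sum_{j\ge0}n_j^{-1/8}\le C\,Gw\log^{3/2}(2d),
\]
where the last step uses \eqref{eq:wR} again.
\end{proof}

\paragraph{The lower bound.}
We hide the feasible set in a projection of $\Bcal$ that has large volume. For a compact convex set $\Ccal$, let
\[
v(\Ccal)\defin\max_{k\ge1}\ \max_{\dim E=k}\ k\,\vol_k(P_E\Ccal)^{1/k},
\]
where $P_E$ is the orthogonal projection onto the subspace $E$. We use two classical results.
\begin{itemize}
\item The Milman--Pisier theorem (\cite{MilmanPisier}; \cite[Chapter~9]{Pisier}): every origin-symmetric convex body $\Kcal\subset\Real^d$ satisfies
\[
w(\Kcal)\le C\sum_{k=1}^d\frac{\log(1+k)}{\sqrt k}\ \sup_{\dim E=k}\Big(\frac{\vol_k(P_E\Kcal)}{\vol_k(P_E\Ball)}\Big)^{1/k}.
\]
\item The Rogers--Shephard inequality \cite{Rogers}: every compact convex $\Kcal\subset\Real^k$ satisfies $\vol_k(\Kcal-\Kcal)\le4^k\vol_k(\Kcal)$.
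\end{itemize}
Apply the first result to $\Ccal-\Ccal$ inside its linear span. By the second result and $\vol_k(P_E\Ball)^{1/k}\ge2/\sqrt k$, the supremum is at most $2v(\Ccal)/\sqrt k$. Since $w(\Ccal-\Ccal)=2w(\Ccal)$, we obtain
\begin{equation}\label{eq:MP}
w(\Ccal)\le C\,v(\Ccal)\log^2(2d).
\end{equation}

The next lemma says that a random point of the maximizing projection cannot be located from half of its coordinates, however these are selected.

\begin{lemma}\label{lem:hide}
Let $(k,E)$ attain $v(\Ccal)>0$, and write $v(\Ccal)=k\nu$. Identify $E$ with $\Real^k$ by an orthonormal basis, and let $\theta$ be uniform on $P_E\Ccal$. Fix an integer $0\le n\le k/2$ and, for each set $J$ of $n$ coordinates, a measurable map $\phi_J:\Real^J\to\Real^k$. Then
\[
\Prob\big(\|\phi_J(\theta_J)-\theta\|_\infty\le\nu/72\ \text{ for some }J\big)\le2^{-k}.
\]
\end{lemma}

\begin{proof}
Fix $J$. The vector $\theta_J$ ranges over an $n$-dimensional projection of $\Ccal$. By maximality of $(k,E)$, this projection has volume at most $(k\nu/n)^n\le e^{k/e}\nu^n$, where the volume is read as $1$ if $n=0$. Given $\theta_J$, the event confines the other coordinates to a cube of side $\nu/36$. Since $\vol_k(P_E\Ccal)=\nu^k$, a union bound over $J$ gives probability at most
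\[
2^ke^{k/e}\,36^{-(k-n)}\le\big(2e^{1/e}/6\big)^k\le2^{-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove each bound on average over a random constraint, drawn independently of the learner's random seed.

(a) Apply Lemma~\ref{lem:hide} to $\Ccal=\Bcal$, and set
\[
g(x)=G\,\|P_Ex-\theta\|_\infty .
\]
This function vanishes somewhere in $\Bcal$. The subgradient returned is that of the first coordinate attaining the maximum, with a fixed sign convention at zero.

Fix the seed and a round $t$ with $t-1\le k/2$. For a set $J$ of $t-1$ coordinates, let $\phi_J(\theta_J)$ be the value of $P_Ex_t$ when the learner is run with the maximum in $g$ restricted to $J$. Some such $J$ contains all the coordinates returned in the first $t-1$ rounds of the true run. For that $J$, the two runs receive the same answers, by induction on the round. Hence the true action satisfies $P_Ex_t=\phi_J(\theta_J)$.

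By Lemma~\ref{lem:hide}, $g(x_t)>G\nu/72$ with probability at least $1/2$. There are $\lfloor k/2\rfloor+1\le d$ such rounds, so $\E\,\Viol_d\ge Gv(\Bcal)/288$. Now apply \eqref{eq:MP}.

(b) Let $b$ be a point of $\Bcal$ of largest norm, so that $R/2\le\|b\|\le R$. Define $q(x)=2\ip bx/\|b\|^2$, which takes values in $[-2,2]$ on $\Bcal$. In every round use the loss $f_t=\frac12G\|b\|(2-q)$. Let $n_0=\lceil256\kappa^2\rceil$.

Suppose that $\Xcal$ contains $0$ and a point with $q=1$. For $n\ge n_0$, the regret guarantee gives $\frac1n\sum_{t\le n}\E q(x_t)\ge1-4\kappa/\sqrt n\ge3/4$. Since $q\le2$, it follows that
\begin{equation}\label{eq:forced}
\frac1n\sum_{t=1}^n\Prob\big(q(x_t)>1/2\big)\ge\frac16 .
\end{equation}
We use this in two constructions.

First, let $g=\frac12G\|b\|[q-s]_+$ with $s$ uniform on $[0,1/2]$, and return the zero subgradient wherever $g=0$. The learner acts as it does on the zero constraint, up to and including the first round with $q(x_t)>s$. By \eqref{eq:forced}, with probability at least $1/6$ the run on the zero constraint has $q(x_t)>1/2$ for some $t\le n_0$. On that event, its first $n_0$ values of $q$ divide $[0,1/2]$ into at most $n_0$ intervals. The first overshoot $q(x_t)-s$, averaged over $s$, is at least the sum of their squared lengths, and hence at least $1/(4n_0)$. Thus
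\begin{equation}\label{eq:small}
\E\,\Viol_{n_0}\ge RG/(96n_0).
\end{equation}

Second, let $\Ccal=\frac14P_{b^\perp}\Bcal$, viewed as a subset of $b^\perp$. Then $w(\Bcal)\le4w(\Ccal)+R$. If $\Ccal$ is a single point, \eqref{eq:small} already proves the claim. Otherwise take $k,E,\nu,\theta$ as in Lemma~\ref{lem:hide}, with $E\subseteq b^\perp$. By \eqref{eq:MP},
\begin{equation}\label{eq:split}
w(\Bcal)\le R+C\,k\nu\log^2(2d).
\end{equation}
If $k<2n_0$, then $k\nu\le2n_0R$ and \eqref{eq:small} again suffices. So assume $k\ge2n_0$, and let
\[
g(x)=\tfrac G2\,\|P_Ex-q(x)\theta\|_\infty .
\]
We have $g(0)=0$, and $g$ is $G$-Lipschitz because $\|\theta\|\le\|b\|/4$. For any $z\in\Bcal$, the point
\[
\tfrac12b+\tfrac14P_{b^\perp}z=\tfrac14z+\big(\tfrac12-\tfrac18q(z)\big)b
\]
is a convex combination of $z$, $b$ and $0$. Hence $\Xcal$ contains a point with $q=1$, and \eqref{eq:forced} applies with $n=\lfloor k/2\rfloor+1$.

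The $i$-th term in the maximum defining $g$ depends on $\theta$ only through $\theta_i$. The argument of part (a) therefore applies to the estimate $P_Ex_t/q(x_t)$, which we set to $0$ when $q(x_t)\le1/2$. For each $t\le n$, this estimate is within $\nu/72$ of $\theta$ with probability at most $2^{-k}\le1/12$. When it is not, and $q(x_t)>1/2$, we have $g(x_t)\ge G\nu/288$. Consequently
\[
\E\,\Viol_n\ge\frac n{12}\cdot\frac{G\nu}{288}\ge c\,Gk\nu .
\]
By \eqref{eq:split}, the larger of this bound and \eqref{eq:small} is at least $c_\kappa Gw(\Bcal)/\log^2(2d)$.
\end{proof}

\subsection{Exact Satisfaction of the Long-term Constraint}

If the constraint has some slack, the tightening argument of \cite{Mahdavi,Jenatton} removes the signed violation. Under a related regularity condition, it leads in \cite{Jenatton} to regret $\Ocal(T^{2/3})$. Here it costs only an additive constant.

\begin{corollary}
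Let $W$ be the violation bound of Theorem~\ref{thm:main}. Suppose that $g(x_0)\le-\rho<0$ for some $x_0\in\Bcal$, which need not be known. For any given $T\ge W/\rho$, the combined learner run with the constraint $g+W/T$ satisfies, for all $x^\star\in\Xcal$,
\[
\sum_{t=1}^Tg(x_t)\le0\qquad\text{and}\qquad\Reg_T(x^\star)\le23RG\sqrt T+RGW/\rho .
\]
\end{corollary}

\begin{proof}
Let $\zeta=W/(\rho T)\le1$. The point $(1-\zeta)x^\star+\zeta x_0$ satisfies the tightened constraint, and its total loss exceeds that of $x^\star$ by at most $\zeta RGT$. Theorem~\ref{thm:main} then gives the regret bound, as well as $\sum_{t\le T}(g(x_t)+W/T)\le W$.
\end{proof}

\section{Examples}

Theorems~\ref{thm:main} and~\ref{thm:lower} give a rule for choosing the enclosing set: among tractable candidates of comparable diameter, take the one of least Gaussian width. The width is easy to estimate. The function $\gamma\mapsto\max_{x\in\Bcal}\ip\gamma x$ is $R$-Lipschitz, so one linear optimization over $\Bcal$ gives an unbiased estimate with standard deviation at most $R$.

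We apply the rule to the two problems used in the experiments of \cite{Jenatton}. The lower bounds quoted below are worst-case over the constraints compatible with the given $\Bcal$.

\subsection{Doubly-Stochastic Matrices}

In \cite{Jenatton}, the $p\times p$ doubly-stochastic matrices are enclosed in a Frobenius ball of radius $\sqrt p$. This ball has width of order $p^{3/2}$. The row-stochastic matrices form a product of $p$ simplices, with diameter of the same order and width at most $p\sqrt{2\log p}$. Using them as $\Bcal$ preserves the order of the regret, and reduces the optimal violation by a factor $\sqrt p$ up to logarithms.

\subsection{Sparse Online Classification}

The elastic-net set $\{x:\|x\|_1+\frac12\|x\|^2\le1\}$ is enclosed there in a Euclidean ball of radius $\sqrt3-1$. For this ball $v(\Bcal)\ge c\sqrt d$, so the proof of Theorem~\ref{thm:lower}(a) forces violation $cG\sqrt d$ on every learner. The unit $\ell_1$ ball is also an enclosing set, and its width is at most $\sqrt{2\log(2d)}$. With this choice, Theorem~\ref{thm:main} gives regret $\Ocal(G\sqrt T)$ and violation $\Ocal(G\log^2(2d))$ for all $T$. The two enclosing sets have nearly the same radius, so a bound stated in terms of the radius cannot distinguish them.

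\section{Discussion}

We close with two consequences of the analysis and with its limitations.

\paragraph{Coordinate-wise step sizes.}
Another question in \cite{Jenatton} concerns diagonal step sizes in the style of \cite{Duchi}. Lemma~\ref{lem:key} allows $A_t$ to depend on the past. Let $R_\infty=\max_{x\in\Bcal}\|x\|_\infty$, and take $\lambda_1=RG/w$ and $A_t$ diagonal with entries $R_\infty^{-1}(G^2+\sum_{s<t}\ell_{s,i}^2)^{1/2}$. The usual summation inequality gives
\[
\Reg_T(x^\star)\le\Rcal_T\le\frac52R_\infty\sum_{i=1}^d\Big(\sum_{t=1}^T\ell_{t,i}^2\Big)^{1/2}+RG\Big(\frac{\sqrt d}2+3+\log T\Big).
\]
The proof of Theorem~\ref{thm:first} then gives violation $\Ocal(Gw\log^{3/2}(2dT))$. The subgradients of the constraint do not enter the leading term of the regret.

\paragraph{Does it help to know the horizon?}
By Theorems~\ref{thm:main} and~\ref{thm:lower}(a), knowledge of $T\ge d$ saves at most logarithmic factors in general. The situation changes when a feasible point is given. A learner that knows $T\ge T_0$ can run a single epoch of Algorithm~2, with regret $5RG\sqrt T$ and violation at most $4RG\,T^{-1/8}$, which tends to zero. By Theorem~\ref{thm:lower}(b), a learner with regret $\Ocal(RG\sqrt t)$ at all times must still pay $Gw(\Bcal)$ up to logarithms.

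\paragraph{What is not settled here?}
Our upper and lower bounds differ by a factor of order $\log^{7/2}(2d)$. For $T<d$ the upper bounds remain valid, but the width can overestimate the optimum, as the bound of \cite{Sinha} shows for the Euclidean ball. We have not optimized $T_0$, since only its logarithm enters the bounds. As it stands, Algorithm~2 is of theoretical interest only. Finally, both algorithms store past cuts and solve convex programs, and we do not know how much of the improvement is possible at the cost of one gradient step per round.

\end{document}
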